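# One-time sample sharing for topology-independent decentralized general convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**— We minimize an average of $N=nm$ convex, $L$-smooth losses stored on the $n$ nodes of a known, strongly connected digraph of diameter $D$. In one iteration, a node evaluates one component gradient and an edge carries one message. Let $\kappa=LR^2/\epsilon$, where $R$ bounds the initial distance to a minimizer and $\epsilon$ is the accuracy. If the data never moves, a worst-case network needs order $D\sqrt\kappa$ iterations, so topology independence requires a large $m$. We show that this requirement disappears when a message may be a data sample. After copying $\widetilde O(nD)$ samples once, our method needs $\widetilde O(m+D+\sqrt{(1+m/n)\kappa})$ iterations, where $\widetilde O$ hides logarithms of $N$, $\kappa$ and the dimension. Apart from the additive $D$ and the logarithms, this is the optimal complexity of the complete graph. More generally, $S$ shared samples reduce the network factor from $D$ to $D/\sqrt{S+1}$, up to a subpolynomial factor. For $S\le N/12$ and high dimension, we prove a matching lower bound for all randomized black-box methods, on graphs with two large node sets at distance $\Omega(D)$. On rings and paths, this determines the iteration complexity, including the time spent copying, up to the same subpolynomial factor.

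## I. Introduction

A training set is often split over many machines because it is too large for one. One then hopes that the machines are as fast as if they were all directly connected. A convergence rate with this property is called topology-independent.

For general convex finite sums, Xin, Das, Kar, and Khan [1] proved such a rate for **GT-SAGA**. Up to an initialization term, their iteration complexity is
$$\max\Big\{\frac{m^{2/3}}{n^{1/3}},\ \frac{m^{1/2}}{(1-\lambda)^{3/4}},\ \frac1{(1-\lambda)^2}\Big\}\,\kappa ,$$
where $1-\lambda$ is the spectral gap. The network drops out only when $m\gtrsim n^2(1-\lambda)^{-9/2}$. Acceleration can lower this threshold but cannot remove it. The lower bounds of [2]–[4] force information to cross the network about $\sqrt\kappa$ times, and this cost is hidden only when local computation is slower still.

These lower bounds assume that every sample stays at its node. That is appropriate for confidential data. When the data is split because of its size, however, sending a sample often costs about as much as sending a gradient. We therefore ask how many samples must move before the topology stops mattering. Our contributions, in the model of Section II, are as follows.

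(i) On every strongly connected digraph and for every $m$, one exchange of $\widetilde O(nD)$ samples yields the leading term $\widetilde O(\sqrt{(1+m/n)\kappa})$. Up to logarithms, this is optimal even on the complete graph.

(ii) Up to a subpolynomial factor, $S$ shared samples yield the leading term $\sqrt{(1+m/n+D^2/(S+1))\kappa}$. In high dimension, this is optimal for $S\le N/12$ whenever two sets of $n/4$ nodes are at distance $\Omega(D)$.

(iii) When the copying time is charged, the network contributes only $D+\min\{N,(D^2\kappa)^{1/3}\}$ iterations, up to the same factor. In high dimension, this is optimal on rings and paths.

**Related Work:** Accelerated decentralized variance reduction is developed in [4]–[6] for strongly convex problems, and it extends to general convex ones by regularization. The online setting is treated in [7]. In all of these results, a network factor multiplies the accelerated term. Our case $S=0$ has the same form, and we do not claim it as new.

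With a central server, extra random samples are used to save communication in [8], [9]. The closest earlier idea is due to Jin, Karmarkar, Sidford, and Wang [10]. They show that accurately solved and slightly perturbed subproblems can all use the same samples, which improves the trade-off between full gradients and sampled components. Lemma 3 is a version of their argument. Reuse alone does not give (i): one machine processes the shared samples too slowly, while spreading them over the network brings back the latency. Our method spreads them over all distance scales at once.

Its estimator is nested as in [11], and its two kinds of anchors extend those of [12] and [13] to many scales. Its state travels as in token methods [14]. We also use accelerated proximal steps [15] and the stability analysis of minibatch proximal steps [16]. The lower bounds use split chains [2], [3], direct sums [17], and a rotation argument in the spirit of [18].

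**Notation:** The norm $\|\cdot\|$ is Euclidean, and $\lesssim$, $\gtrsim$, $O(\cdot)$ hide universal constants. In dimension $p$, we set
$$\Lambda:=\ln(pN\kappa),\qquad \Gamma:=\Lambda^{c\log_2\log_2(4+m/D)},$$
where $c$ is a large universal constant. The symbol $\widetilde O$ hides fixed powers of $\Lambda$. The factor $\Gamma$ is subpolynomial in $pN\kappa$, and it is polylogarithmic when $m=O(D)$.

Section II gives the model, and Section III gives the method and the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. Problem Formulation

There are $n\ge2$ nodes on a digraph $\mathcal G=(\mathcal V,\mathcal E)$. Node $i$ initially holds $m$ samples, and sample $a=(i,j)$ defines a loss $f_a:\mathbb R^p\to\mathbb R$. The assignment of samples to nodes is arbitrary. The problem is
$$\min_{x\in\mathbb R^p}F(x):=\frac1N\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x),\qquad N=nm .$$

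In one *iteration*, each node may first evaluate the value and gradient, at one point, of one loss whose sample it holds. It may then send one message on each outgoing edge. A message is either a vector in $\mathbb R^p$ or a copy of a sample that the node holds. Samples are black boxes: their only use is to permit evaluations.

The nodes know $\mathcal G$, a starting point $x^0$, and the parameters $L,R,\epsilon$. They also share a random seed. A method is *$\epsilon$-accurate* if, on every admissible instance, each node outputs $\hat x$ with $\mathbb E[F(\hat x)]-F^*\le\epsilon$. We write $K$ for its number of iterations and $S$ for the number of distinct samples that it copies. Both are worst-case budgets, and $K$ includes the copying.

## III. **NEST-VR** Algorithm and Main Results

The method works with regularized objectives
$$\Phi(x)=F(x)+\langle h,x\rangle+\tfrac\mu2\|x\|^2. \tag{1}$$
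For a batch $I$ of samples, $\Phi_I$ denotes (1) with $F$ replaced by the mean loss over $I$. A batch of nominal size $B$ is of one of two types.

- A *global* batch consists of $B$ independent uniform draws from all $N$ samples. These samples will be copied.
- In a *local* batch, every node makes $\lceil B/n\rceil$ independent uniform draws from its own samples. These stay in place.

Algorithm 1 refreshes a batch of size $2\cdot4^\ell$ once every $2^\ell$ steps. A line of $2^\ell$ nodes can process such a batch in $O(2^\ell)$ iterations, communication included. Every level therefore keeps pace with the steps, even on a path.

---
**Algorithm 1** Nested variance reduction

**Require:** $\Phi$; $x_0$; $H\ge1$. Set $M=64(L+\mu)$, $\tau=2^{-H}/16$, and $J=64(H+1)2^H$. Set $\rho_\ell=2^{-\ell-1}$ for $0\le\ell<H$, and $\rho_H=2^{-H}$. Let $x_t=v_t=x_0$ for $t\le0$.

**for** $t=1,\dots,J$ **do**

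1. For each $\ell\le H$ such that $2^\ell$ divides $t-1$, reset $w^\ell$ to the mean of $x_{t-2^\ell},\dots,x_{t-1}$, and $z^\ell$ to the mean of $v_{t-2^\ell},\dots,v_{t-1}$.
2. Set $z=\sum_\ell\rho_\ell z^\ell$ and $y=(1-\tau)\sum_\ell\rho_\ell w^\ell+\tau z$.
3. For each $\ell<H$ such that $2^\ell$ divides $t-1$, draw a new batch $I$ of size $2\cdot4^\ell$. Reset $g^\ell=\nabla\Phi_I(w^\ell)-\nabla\Phi_I(w^{\ell+1})$, using $y$ in place of $w^0$.
4. If $2^H$ divides $t-1$, reset $g^H=\nabla\Phi(w^H)$.
5. Set $g=\sum_\ell g^\ell$, $\ v_t=z-g/(M\tau)$, and $\ x_t=y-g/M$.

**return** $\frac1J\sum_{t=1}^Jx_t$.

---

**NEST-VR** draws the batches for $O(\Lambda^2)$ runs of Algorithm 1 and delivers the global ones. It then uses these same batches again and again, inside the accelerated proximal loop (7) of Section IV-C.

**Assumption 1.** *Each $f_a$ is convex and $L$-smooth. The function $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and $\kappa:=LR^2/\epsilon>4$.*

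**Assumption 2.** *The graph $\mathcal G$ is strongly connected, with directed diameter $D$.*

The networks of [1] satisfy Assumption 2 with $D\le1+\ln n/(1-\lambda)$, because the $t$-th power of their weight matrix is entrywise positive once $\lambda^t<1/n$. Define
$$\sigma_0:=\sqrt{1+m/n}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\sigma\ge\sigma_0$.*

*(a) There is an $\epsilon$-accurate method with*
$$K\lesssim\Lambda^4\big(m+D+\sigma\sqrt\kappa\big)+S,\qquad S\lesssim\Lambda^3\,\frac{D(m+D)}{\sigma^2}.$$
*If $\sigma\ge D$, then $S=0$.*

*(b) There is an $\epsilon$-accurate method with*
$$K\lesssim\Gamma\big(m+D+\sigma\sqrt\kappa\big)+S,\qquad S\le\Gamma\,\frac{D^2}{\sigma^2}.$$

*In both cases $S\le N$.*

Call disjoint sets $\mathcal V_1,\mathcal V_2\subset\mathcal V$ *$\delta$-separated* if each has at least $n/4$ nodes and every path from $\mathcal V_1$ to $\mathcal V_2$ has at least $\delta$ edges. Here $\delta$ is a positive integer.

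**Theorem 2.** *Let Assumption 2 hold, and let $p\ge(N\kappa)^{c_1}$ for a large universal constant $c_1$. Consider any randomized method that is $\epsilon$-accurate on the quadratic instances satisfying Assumption 1.*

*(a) Regardless of $S$, we have $K\gtrsim m+D+\sigma_0\sqrt\kappa$.*

*(b) If $\mathcal G$ has $\delta$-separated sets and $S\le N/12$, then $K\gtrsim\delta\sqrt{\kappa/(S+1)}$.*

*(c) If $\mathcal G$ has $\delta$-separated sets with at most $b$ outgoing edges in total, then, regardless of $S$,*
$$K\gtrsim\min\{N/b,\ (\delta^2\kappa/b)^{1/3}\}.$$

**Corollary 1.** *Under Assumptions 1 and 2, accuracy $\epsilon$ is attainable in $O(\Gamma K^\star)$ iterations, where*
$$K^\star:=m+D+\sqrt{(1+m/n)\kappa}+\min\{N,\ (D^2\kappa)^{1/3}\}.$$
*On paths and on directed or undirected rings, $\Omega(K^\star)$ iterations are necessary when $p\ge(N\kappa)^{c_1}$.*

*Proof:* Apply Theorem 1(b) with $\sigma=\max\{\sigma_0,D^{2/3}\kappa^{-1/6}\}$, or with $\sigma=\sigma_0$ and $S\le N$, whichever is better. The listed graphs have separated sets with $\delta\gtrsim D$ and $b\le4$. Theorem 2(a) and (c) then give the lower bound. □

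These results have several consequences.

- Take $\sigma=\sigma_0$ in Theorem 1(a). Since $D<n$, we get $S=\widetilde O(nD)$ and
$$K=\widetilde O\big(m+nD+\sqrt{(1+m/n)\kappa}\big).$$
The network cost is additive, and it depends on $m$ and $\epsilon$ only through logarithms.
- Suppose that $\delta\gtrsim D$, as on rings and grids of fixed dimension. Up to powers of $\Gamma$, the leading term $\sigma_0\sqrt\kappa$ is attainable exactly when
$$S+1\gtrsim\min\Big\{N,\ \frac{D^2}{1+m/n}\Big\}.$$
Large local datasets and shared samples are thus substitutes. On a ring, $m\approx n^3$ suffices without sharing, and $m\approx n^2$ suffices with about one shared sample per node.
- Read as an error bound, Corollary 1 gives $(1+m/n)LR^2/K^2+D^2LR^2/K^3$ for $K\gtrsim m+D$, up to powers of $\Gamma$. Without sharing, the network term on a ring is at least of order $D^2LR^2/K^2$.

## IV. Convergence Analysis

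For $\Phi$ as in (1), let $u^*$ be its minimizer and let $\Delta(x):=\Phi(x)-\Phi(u^*)$. Define
$$\mathcal B(x,y):=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle,\qquad \mathsf V(x,x'):=\frac1N\sum_a\|\nabla f_a(x)-\nabla f_a(x')\|^2 .$$
A convex $L$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2L\,(f(x)-f(y)-\langle\nabla f(y),x-y\rangle)$. Hence, for all $x,x',y$,
$$\mathsf V(x,x')\le4L\big(\mathcal B(x,y)+\mathcal B(x',y)\big). \tag{2}$$
For a batch of either type and size $B$, the vector $\nabla\Phi_I(x)-\nabla\Phi_I(x')$ is unbiased for $\nabla\Phi(x)-\nabla\Phi(x')$. Its variance is at most $\mathsf V(x,x')/B$.

Fix a shortest path $i_0\to i_1\to\dots\to i_D$ that realizes the diameter.

**Definition 1.** A *$\mu_0$-contraction* is a procedure with input $(\mu,h,x_0)$ and a random seed whose law does not depend on the input. For every instance and every fixed input with $\mu\ge\mu_0$, its output $x$ satisfies $\mathbb E\Delta(x)\le\frac12\Delta(x_0)$.

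It has *cost* $(T,s)$ if the seed alone determines a set of at most $s$ samples with the following property. Once these samples are delivered to $i_0,\dots,i_D$, the procedure runs in $T$ iterations, with input and output at $i_0$. We always take $T\ge m+D$.

### A. Descent Inequality across Scales

The error in $g^\ell$ persists for $2^\ell$ steps, so it is correlated with the iterates. The anchor $z^\ell$ absorbs this correlation, and the anchor $w^\ell$ absorbs the variance.

**Lemma 1 (Multiscale Descent).** *Algorithm 1 is an $L4^{-H}$-contraction, whichever batch type is used at each level.*

*Proof:* Fix a step $t$, and note that $\sum_\ell\rho_\ell=1$. We have $x_t-y=\tau(v_t-z)$, and also
$$x_t-y=(1-\tau)\sum_\ell\rho_\ell(w^\ell-y)+\tau(u^*-y)+\tau(v_t-u^*).$$
Smoothness and convexity of $\Phi$, together with $L+\mu\le M/2$, give
$$\Delta(x_t)\le(1-\tau)\sum_\ell\rho_\ell\big(\Delta(w^\ell)-\mathcal B(w^\ell,y)\big)+\tau\langle\nabla\Phi(y),v_t-u^*\rangle+\frac{M\tau^2}4\sum_\ell\rho_\ell\|v_t-z^\ell\|^2. \tag{3}$$

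For $\ell<H$, let $\xi^\ell$ be $g^\ell$ minus the same difference computed with $\Phi$. The exact differences telescope, so $\nabla\Phi(y)=g-\sum_{\ell<H}\xi^\ell$. Since $g=M\tau\sum_\ell\rho_\ell(z^\ell-v_t)$,
$$\tau\langle g,v_t-u^*\rangle=\frac{M\tau^2}2\sum_\ell\rho_\ell\big(\|z^\ell-u^*\|^2-\|v_t-u^*\|^2-\|v_t-z^\ell\|^2\big). \tag{4}$$

The point $z^\ell$ and both arguments of $g^\ell$ are determined before the current level-$\ell$ batch is drawn. They do not change until the next such draw. Thus $\mathbb E\langle\xi^\ell,z^\ell-u^*\rangle=0$, and Young's inequality gives
$$-\tau\,\mathbb E\langle\xi^\ell,v_t-u^*\rangle\le\frac{\mathbb E\|\xi^\ell\|^2}{M\rho_\ell}+\frac{M\tau^2\rho_\ell}4\,\mathbb E\|v_t-z^\ell\|^2. \tag{5}$$
Write $\beta_\ell=\mathbb E\mathcal B(w^\ell,y)$. By (2),
$$\frac{\mathbb E\|\xi^\ell\|^2}{M\rho_\ell}\le\frac{2^{\ell+1}}{64L}\cdot\frac{4L(\beta_\ell+\beta_{\ell+1})}{2\cdot4^\ell}\le\frac{\rho_\ell\beta_\ell+\rho_{\ell+1}\beta_{\ell+1}}4 .$$
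These bounds sum to at most $\frac12\sum_\ell\rho_\ell\beta_\ell$, and $\frac12\le1-\tau$. The terms $\|v_t-z^\ell\|^2$ in (3)–(5) have a nonpositive total coefficient. Therefore
$$\mathbb E\Big[\Delta(x_t)+\frac{M\tau^2}2\|v_t-u^*\|^2\Big]\le\sum_\ell\rho_\ell\,\mathbb E\Big[(1-\tau)\Delta(w^\ell)+\frac{M\tau^2}2\|z^\ell-u^*\|^2\Big]. \tag{6}$$

Each value of $w^\ell$ is used for $2^\ell$ steps and is the mean of the preceding $2^\ell$ iterates. By convexity, the sum of $\Delta(w^\ell)$ over all steps is at most $2^\ell\Delta(x_0)+\sum_{t=1}^J\Delta(x_t)$. The analogous bound holds for $\|z^\ell-u^*\|^2$.

Now sum (6) over $t$. Using $\sum_\ell\rho_\ell2^\ell\le H+1$ and $M\tau^2=(L+\mu)4^{-H}/4\le\mu$, we obtain
$$\tau\sum_{t=1}^J\mathbb E\Delta(x_t)\le(H+1)\Big(\Delta(x_0)+\frac\mu2\|x_0-u^*\|^2\Big)\le2(H+1)\Delta(x_0).$$
Since $\tau J=4(H+1)$, Jensen's inequality completes the proof. □

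### B. Network Implementation

**Lemma 2 (Cost of One Run).** *Let $\sigma_0\le\sigma\le m+D$. There is an $L\sigma^2/(m+D)^2$-contraction with cost*
$$T=O\big(\Lambda^2(m+D)\big),\qquad s=O\big(\Lambda D(m+D)/\sigma^2\big).$$
*If $\sigma\ge D$, then $s=0$.*

*Proof:* Use Algorithm 1 with $H=1+\lceil\log_2((m+D)/\sigma)\rceil=O(\Lambda)$. Since $\sigma^2n\ge m+D$,
$$(m+D)/\sigma\le2^H\le4(m+D)/\sigma\le4\sigma n .$$
Lemma 1 gives the contraction property. The state of the algorithm, including running sums, consists of $O(H)$ vectors. We call it the token, and it starts at $i_0$.

*Levels with $\sigma2^\ell\ge D$* use local batches. The token's node broadcasts the two points and collects the sum along shortest-path trees. This takes $O(D+4^\ell/n)=O(\sigma2^\ell)$ iterations. A full gradient similarly takes $O(m+D)=O(\sigma2^H)$ iterations.

*Levels with $\sigma2^\ell<D$* use global batches. Suppose that the token is at $i_k$. If $k+2^\ell>D$, first send it back to $i_0$ and set $k=0$. Forward the two points to $i_{k+1},\dots,i_{k+2^\ell}$, and let each of these nodes process $2\cdot2^\ell$ samples of the batch. Then move the token to $i_{k+2^\ell}$, adding up the results on the way. With pipelining, this takes $O(2^\ell+H)$ iterations, excluding the return.

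A return takes $D+O(H)$ iterations. It occurs only when the forward distance since the previous return, together with the next move, exceeds $D$. Each move is counted at most twice in this way, so returns change the total by a constant factor. The output is finally sent to $i_0$.

Level $\ell$ is refreshed $J/2^\ell$ times. Hence $T=O(\sigma JH)=O(H^2(m+D))$. The number of global draws is
$$\sum_{\ell:\ \sigma2^\ell<D}2J\,2^\ell\le4JD/\sigma ,$$
and the sum is empty if $\sigma\ge D$. □

### C. Reuse of the Shared Samples

New global batches for every run would require a continual flow of samples. Following [10], we avoid this by making the outer iterates nearly independent of the batches.

**Lemma 3 (Reuse).** *Let $0<\mu_1\le\mu_0\le L$. A $\mu_0$-contraction of cost $(T,s)$ yields a $\mu_1$-contraction of cost*
$$\big(O(qT\sqrt{\mu_0/\mu_1}),\ qs\big),\qquad q=O(\ln(2pL/\mu_1)).$$

*Proof:* For $\mu\ge\mu_0$, use the given contraction. So let $\mu_1\le\mu<\mu_0$. Put $R_0=\|x_0-u^*\|$ and compute $r=\|\nabla\Phi(x_0)\|/(2L)$. Then $\mu_1R_0/(2L)\le r\le R_0$. If $r=0$, return $x_0$.

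Let $P(y)$ minimize $\Phi+\frac{\mu_0}2\|\cdot-y\|^2$. By strong convexity, for every $u$,
$$\Phi(P(y))+\tfrac{\mu_0}2\|P(y)-y\|^2+\tfrac{\mu_0}2\|P(y)-u\|^2\le\Phi(u)+\tfrac{\mu_0}2\|y-u\|^2. \tag{$*$}$$
Taking $u=u^*$ shows that $\|P(y)-y\|\le\|y-u^*\|$.

Draw $q$ independent seeds $\omega=(\omega_1,\dots,\omega_q)$. Let $P_\omega(y)$ be the result of applying the corresponding $q$ contractions to this proximal problem, starting at $y$. Set
$$J'=\lceil6\sqrt{\mu_0/\mu_1}\rceil,\qquad \eta^2=\frac{\mu_0r^2}{3LpJ'^3},\qquad \tau_k=\frac2{k+2}.$$
With $v_0=x_0$ and independent standard Gaussian vectors $Z_k$, run, for $0\le k<J'$,
$$y_k=(1-\tau_k)x_k+\tau_kv_k,\qquad x_{k+1}=P_\omega(y_k)+\eta Z_k,\qquad v_{k+1}=v_k+\frac{x_{k+1}-y_k}{\tau_k}. \tag{7}$$
The same $\omega$ is used at every step. Return whichever of $x_0$ and $x_{J'}$ has the smaller value of $\Phi$. The cost is as claimed.

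*The ideal process.* Consider (7) with $P$ in place of $P_\omega$. Apply $(*)$ with $u=(1-\tau_k)x_k+\tau_ku^*$. The perturbation raises the expectation of $\Phi+\frac{\mu_0}2\|\cdot-u\|^2$ by at most $\frac32Lp\eta^2$. Thus
$$\mathbb E\Big[\frac{\Delta(x_{k+1})}{\tau_k^2}+\frac{\mu_0}2\|v_{k+1}-u^*\|^2\Big]\le\mathbb E\Big[\frac{(1-\tau_k)\Delta(x_k)}{\tau_k^2}+\frac{\mu_0}2\|v_k-u^*\|^2\Big]+\frac{\mu_0r^2}{2J'^3\tau_k^2}.$$
We have $\tau_0=1$, $(1-\tau_k)\tau_k^{-2}\le\tau_{k-1}^{-2}$, and $\sum_{k<J'}\tau_k^{-2}\le J'^3$. Telescoping bounds the left side by $\mu_0R_0^2$. Consequently,
$$\mathbb E\Delta(x_{J'})\le\frac{4\mu_0R_0^2}{J'^2}\le\frac29\Delta(x_0),\qquad \mathbb E\|y_k-u^*\|^2\le2R_0^2. \tag{8}$$
The second bound holds because $y_k$ is a fixed convex combination of $v_0,\dots,v_k$.

*Comparison.* The proximal problem has condition number at most $2L/\mu_0$. For every fixed $y$, therefore,
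$$\mathbb E_\omega\|P_\omega(y)-P(y)\|^2\le2^{-q}\,\frac{2L}{\mu_0}\,\|y-u^*\|^2. \tag{9}$$
Given $\omega$, couple the actual and ideal processes maximally at each step, for as long as they agree. The total variation distance between two Gaussians with covariance $\eta^2I$ is at most the distance between their means divided by $\eta$. So the probability that the processes ever differ is at most
$$\frac1\eta\sum_{k<J'}\mathbb E\|P_\omega(y_k)-P(y_k)\| ,$$
where $y_k$ is the *ideal* iterate. Its law does not depend on $\omega$, so (8) and (9) bound this probability by
$$2^{1-q/2}\,J'\sqrt{L/\mu_0}\;R_0/\eta .$$
The factors after $2^{1-q/2}$ are bounded by a polynomial in $p$ and $L/\mu_1$. A suitable $q=O(\ln(2pL/\mu_1))$ makes the probability at most $\frac14$.

The returned point always has gap at most $\Delta(x_0)$. Its expected gap is thus at most $(\frac29+\frac14)\Delta(x_0)\le\frac12\Delta(x_0)$. □

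### D. Reduction of the Local Sample Size

The next lemma is needed only for Theorem 1(b).

**Lemma 4 (Thinning).** *Let $m'\le m$ and $72L/(nm')\le\mu_0\le L$. A $\mu_0$-contraction of cost $(T,s)$ for local sample size $m'$ yields one for local sample size $m$, of cost*
$$\big(O(m+D+qT),\ qs\big),\qquad q=O(\ln(2L/\mu_0)).$$

*Proof:* Each node draws $m'$ of its samples independently and uniformly. Let $F'$ be the mean of these $B=nm'$ losses, and set
$$\widehat\Phi(x)=F'(x)+\langle h+\nabla F(x_0)-\nabla F'(x_0),x\rangle+\tfrac\mu2\|x\|^2 .$$
Apply $q$ independent contractions to $\widehat\Phi$, starting at $x_0$, and return the result $\tilde x$.

We first analyze the exact minimizer $\hat x$ of $\widehat\Phi$. Put $\phi_a=f_a-\langle\nabla f_a(x_0),\cdot\rangle$. Replace one draw $a$ by an independent draw $a'$ from the same node, and let $\hat x'$ be the new minimizer. Define
$$X=\phi_a(\hat x')-\phi_a(\hat x)+\phi_{a'}(\hat x)-\phi_{a'}(\hat x').$$
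Strong convexity of the two objectives and convexity of $\phi_a,\phi_{a'}$ give
$$B\mu\|\hat x-\hat x'\|^2\le X\le\big(\|\nabla\phi_a(\hat x')\|+\|\nabla\phi_{a'}(\hat x)\|\big)\|\hat x-\hat x'\| .$$
Eliminating $\|\hat x-\hat x'\|$ and using the symmetry between $a$ and $a'$, we get
$$\mathbb E[\phi_{a'}(\hat x)-\phi_a(\hat x)]=\tfrac12\mathbb EX\le\frac2{B\mu}\,\mathbb E\|\nabla\phi_{a'}(\hat x)\|^2 .$$
Averaged over the $B$ draws, the left side equals $\mathbb E[\Phi(\hat x)-\widehat\Phi(\hat x)]$. Also $\mathbb E\widehat\Phi(\hat x)\le\mathbb E\widehat\Phi(u^*)=\Phi(u^*)$. Using (2) with $y=u^*$,
$$\mathbb E\Delta(\hat x)\le\frac2{B\mu}\,\mathbb E\mathsf V(\hat x,x_0)\le\frac19\big(\mathbb E\Delta(\hat x)+\Delta(x_0)\big).$$
Hence $\mathbb E\Delta(\hat x)\le\frac18\Delta(x_0)$.

Since $\nabla\widehat\Phi(x_0)=\nabla\Phi(x_0)$, the $q$ contractions give
$$\mathbb E\|\tilde x-\hat x\|^2\le2^{-q}\|\nabla\Phi(x_0)\|^2/\mu^2\le2^{1-q}(L+\mu)\Delta(x_0)/\mu^2 .$$
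By smoothness, $\Delta(\tilde x)\le2\Delta(\hat x)+(L+\mu)\|\tilde x-\hat x\|^2$. Therefore
$$\mathbb E\Delta(\tilde x)\le\big(\tfrac14+2^{1-q}(1+L/\mu_0)^2\big)\Delta(x_0),$$
which is at most $\frac12\Delta(x_0)$ for a suitable $q$. □

### E. Proof of Theorem 1

We may assume that $\sigma\le m+D$, since at $\sigma=m+D$ no samples are shared.

*From a contraction to a solution.* Suppose that we have a $\mu_0$-contraction of cost $(T,s)$, with $\mu_0\le L$ and $\mu_0\lesssim L\sigma^2/(m+D)^2$. Let $\mu=L/\kappa$. By Lemma 3, or directly if $\mu\ge\mu_0$, there is a $\mu$-contraction of cost
$$\Big(O\Big(\Lambda T\Big(1+\frac{\sigma\sqrt\kappa}{m+D}\Big)\Big),\ O(\Lambda s)\Big).$$
Apply it $\lceil\log_2\kappa\rceil$ times, with independent seeds, to $F+\frac\mu2\|\cdot-x^0\|^2$, starting at $x^0$. The initial gap is at most $LR^2/2$, so the final expected gap is at most $\epsilon/2$. The regularizer contributes at most $\mu R^2/2=\epsilon/2$. Broadcasting the result gives an $\epsilon$-accurate method.

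All seeds are drawn in advance, so the $S\le N$ distinct shared samples can be delivered first. Route the $k$-th sample to $i_0$ along a shortest path, timed to arrive at step $D+k$, and then down the path to $i_D$. Inbound samples are always at different distances from $i_0$, so they never compete for an edge. Alternating inbound and outbound steps, delivery takes $O(S+D)$ iterations. In total,
$$K\lesssim\Lambda^2T\Big(1+\frac{\sigma\sqrt\kappa}{m+D}\Big)+S,\qquad S\lesssim\Lambda^2s. \tag{10}$$
Part (a) follows from (10) and Lemma 2.

*Part (b).* Put $\sigma'=24\sigma$. If $m\le D$ or $\sigma'\ge D$, part (a) with $\sigma'$ suffices. Otherwise, let $\bar k=\lceil\log_2\log_2(2m/D)\rceil$ and define
$$m_k=\lceil2m\,2^{-2^k}\rceil\quad(0\le k<\bar k),\qquad m_{\bar k}=D,\qquad \nu_k=L\sigma'^2/m_k^2 .$$
Then $m=m_0\ge\dots\ge m_{\bar k}=D$ and $m_k^2\le8m\,m_{k+1}$. Since $\sigma'^2\ge576\,m/n$, we have
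$$72L/(nm_{k+1})\le\nu_k\le\nu_{k+1}\le L .$$

We construct a $\nu_k$-contraction of cost $(T_k,s_k)$ for local size $m_k$, by downward induction. Lemma 2 gives $T_{\bar k}=O(\Lambda^2D)$ and $s_{\bar k}=O(\Lambda D^2/\sigma^2)$. For the inductive step, Lemma 3 lowers $\nu_{k+1}$ to $\nu_k$, and Lemma 4 then raises $m_{k+1}$ to $m_k$. This gives
$$T_k/m_k\le O(\Lambda^2)\,T_{k+1}/m_{k+1},\qquad s_k\le O(\Lambda^2)\,s_{k+1}.$$
Hence $T_0\le\Lambda^{O(\bar k+1)}m$ and $s_0\le\Lambda^{O(\bar k+1)}D^2/\sigma^2$. Since $m>D$, we have $\nu_0\lesssim L\sigma^2/(m+D)^2$, and (10) proves (b). □

**Remark 1.** Suppose that local evaluations are free and only communication rounds are counted. Make every batch global, evaluate it at $i_0$, and take $4^H$ of order $(D^2\kappa)^{1/3}$. One run then needs $O(HD)$ rounds and $O(H4^H)$ samples. The argument above gives $\widetilde O(D+(D^2\kappa)^{1/3})$ rounds for all smooth convex losses. This simpler case is essentially the trade-off of [10] placed on a network.

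## V. Lower Bounds

### A. Reduction to Linear Spans

Let $f_a(x)=\frac12x^\top A_ax-h_a^\top x+c_a$ be convex quadratics on $\mathbb R^{d_0}$, whose mean $F$ has a minimizer $x^*$. Take $x^0=0$. For a sequence of evaluated samples $a_1,a_2,\dots$, define
$$\mathcal H_0=\{0\},\qquad \mathcal H_t=\mathcal H_{t-1}+A_{a_t}\mathcal H_{t-1}+\mathbb Rh_{a_t}.$$
Let $U$ be a uniformly random isometry from $\mathbb R^{d_0r}$ to the $d_0\times r$ matrices. With $X=Ux$, define the *lifted* losses
$$\hat f_a(x)=\tfrac12\operatorname{tr}(X^\top A_aX)-h_a^\top Xe_1+c_a .$$
They are convex and have the same smoothness constants. Their mean $\widehat F$ is minimized at $U^{-1}(x^*e_1^\top)$, which has norm $\|x^*\|$.

**Lemma 5 (Lifting).** *Let $r=5(Q+1)d_0^2$. Suppose that a randomized method makes at most $Q$ sequential evaluations of the lifted losses, and that $F-F^*\ge\gamma$ on $\mathcal H_Q$ in every run. Then, for some $U$, its expected error is at least $\gamma/2$.*

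*Proof:* Fix the method's randomness. Pad with evaluations of the zero function so that there are exactly $Q$ of them, and treat the output as evaluation $Q+1$.

We construct subspaces $\{0\}=\mathcal S_0\subset\mathcal S_1\subset\cdots$ of $\mathbb R^r$, with $\dim\mathcal S_t\le d_0t$. After evaluation $t$, we reveal $U^{-1}$ on
$$\mathcal K_t=\{Y+ze_1^\top:\ \text{the rows of $Y$ lie in }\mathcal S_t,\ z\in\mathcal H_t\}.$$
We maintain two properties. The revealed information determines all answers so far. Given this information, $U$ is uniform among the isometries consistent with the restriction to $\mathcal K_t$.

The next point $x$ and the next sample $a$ are then determined. The component of $Ux$ in $\mathcal K_t$ is known. The remaining component is uniform on a sphere in $\mathcal K_t^\perp$. Reveal it, and add its rows to $\mathcal S_t$ to form $\mathcal S_{t+1}$. Then reveal $U^{-1}$ on $\mathcal K_{t+1}$.

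Both $Ux$ and $A_aUx-h_ae_1^\top$ lie in $\mathcal K_{t+1}$, so the answer is determined. Each revelation is the image, under $U$ or $U^{-1}$, of an already determined vector. Conditional uniformity is therefore preserved.

We next show that $e_1$ stays far from $\mathcal S_t$. If the new component is nonzero, its row space has the law of the row space of a standard Gaussian element $\Xi$ of $\mathcal K_t^\perp$. The rows of $\Xi$ are orthogonal to $\mathcal S_t$.

Let $\mathcal W=(\mathcal S_t+\mathbb Re_1)^\perp$. Every matrix with rows in $\mathcal W$ belongs to $\mathcal K_t^\perp$. So $\Xi=Z+Z'$ with independent terms, where $Z$ has independent standard Gaussian rows in $\mathcal W$, and $Z'$ has rows in $\mathcal W^\perp$. The squared projection of $e_1$ on the row space of $\Xi$ is
$$(\Xi e_1)^\top(\Xi\Xi^\top)^{-1}\Xi e_1\le\|Z'e_1\|^2\operatorname{tr}\big((ZZ^\top)^{-1}\big).$$
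Here $\mathbb E\|Z'e_1\|^2\le d_0$. The mean of an inverse Wishart matrix gives $\mathbb E\operatorname{tr}((ZZ^\top)^{-1})=d_0/(\dim\mathcal W-d_0-1)$.

Let $\Pi$ be the projection onto $\mathcal S_{Q+1}^\perp$. Summing over the evaluations gives
$$1-\mathbb E\|\Pi e_1\|^2\le\frac{(Q+1)d_0^2}{r-(Q+1)d_0-2}\le\frac12 .$$

The output satisfies $U\hat x=Y+ze_1^\top$, with $Y\Pi=0$ and $z\in\mathcal H_Q$. Let $\bar A$ be the mean of the $A_a$, and let $E=U\hat x-x^*e_1^\top$. Then
$$\widehat F(\hat x)-\widehat F^*=\tfrac12\operatorname{tr}(E^\top\bar AE)\ge\tfrac12\operatorname{tr}(\Pi E^\top\bar AE\Pi)=\|\Pi e_1\|^2\,(F(z)-F^*).$$
Averaging over $U$ and over the method's randomness completes the proof. □

### B. Parallel Chains

Fix disjoint sets $\mathcal V_1,\mathcal V_2$ of at least $n/4$ nodes each. Fix integers $d\ge1$ and $1\le G\le\lceil N/4\rceil$. The variables are $x_{c,k}$, for $1\le c\le G$ and $1\le k<2d$. With the constants $x_{c,0}=\varrho:=R/\sqrt{2dG}$ and $x_{c,2d}=0$, define the links
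$$\psi_{c,k}(x)=\tfrac12(x_{c,k-1}-x_{c,k})^2,\qquad 1\le k\le2d .$$

For $l=1,2$, split the samples of $\mathcal V_l$ into groups $(l,c)$ of sizes $N_{l,c}\ge N/(8G)$. A sample in group $(l,c)$ has the loss
$$f_a=\frac{LN}{16\,G\,N_{l,c}}\sum_{k\equiv l\ (\mathrm{mod}\ 2)}\psi_{c,k},$$
and all other losses are zero. The coefficient is at most $L/2$, and links of equal parity involve disjoint variables. Thus each loss is convex and $L$-smooth. Their mean is $F=\frac L{16G}\sum_{c,k}\psi_{c,k}$. Its minimizer $x^*_{c,k}=\varrho(1-k/2d)$ has norm at most $R$.

Define the *progress* $\pi_c$ of chain $c$ as follows. It starts at zero. It increases by one whenever a sample of group $(l,c)$ with $l\equiv\pi_c+1\pmod 2$ is evaluated. By induction, $\mathcal H_t$ is supported on the coordinates $(c,k)$ with $k\le\pi_c$.

**Lemma 6 (Required Progress).** *Suppose that an $\epsilon$-accurate method is run on the lifted instance. Suppose also that its evaluations can be simulated sequentially so that, in every run, at least $G/2$ chains end with $\pi_c<d$. Then $d\ge\sqrt{\kappa/(512G)}$.*

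*Proof:* The minimum of $\sum_k\psi_{c,k}$ is $\varrho^2/(4d)$. When $x_{c,d}=0$, this sum is at least $\varrho^2/(2d)$. So on $\mathcal H_Q$,
$$F-F^*\ge\frac L{16G}\cdot\frac G2\cdot\frac{\varrho^2}{4d}=\frac{LR^2}{256\,Gd^2}.$$
Lemma 5 gives $\epsilon\ge LR^2/(512\,Gd^2)$. □

### C. Proof of Theorem 2

We may assume that $K\le N\kappa$, since otherwise all the claims hold. Below, $Q\le nK$, $G\le N$, and $d\le10K$. The lifted instances therefore fit in dimension $(N\kappa)^{c_1}$, and any further coordinates are left unused.

*Part (a).* Let every loss be $\frac L2\|x\|^2$, and add $\pm NLRx_1$, with a random sign, to one of them. An output that is independent of the sign has expected error at least $LR^2/2$. Placing the special sample at $i_0$ and considering the output of $i_D$ shows that $K\ge D$.

Now place the special sample uniformly at random. If $nK\le N/2$, it is never evaluated with probability at least $\frac12$. The expected error is then at least $LR^2/4>\epsilon$. Hence $K>m/2$.

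For the remaining terms, split the nodes into two nearly equal sets.

First take $G=1$. Within each iteration, list the evaluations of group $(1,1)$ before those of group $(2,1)$. This is a valid order, because all of them are chosen before any of their answers is known. Then $\pi_1\le2K$, and Lemma 6 with $d=2K+1$ gives $K\gtrsim\sqrt\kappa$.

Next take $G=\lceil N/4\rceil$. At least half of the chains receive at most $2nK/G\le8K/m$ evaluations. Lemma 6 with $d=\lfloor8K/m\rfloor+1\le10K/m$ gives $K\gtrsim m\sqrt{\kappa/N}=\sqrt{m\kappa/n}$.

*Part (b).* Use the $\delta$-separated sets and $G=2S+1$, which is at most $\lceil N/4\rceil$. Call chain $c$ *confined* if, for $l=1,2$, no sample of group $(l,c)$ ever leaves $\mathcal V_l$. In every run, at least $G-S\ge G/2$ chains are confined.

Divide the iterations into windows of length $\delta$. An evaluation at node $i$ in the $t$-th iteration of a window is *early* if $\operatorname{dist}(\mathcal V_1,i)\ge t$, and *late* otherwise.

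An early evaluation at $(i,t)$ can depend on one at $(i',t')$ in the same window only if $\operatorname{dist}(i',i)\le t-t'$. In that case $\operatorname{dist}(\mathcal V_1,i')\ge t'$, so the latter is also early. We may therefore simulate all early evaluations of a window before all late ones.

Evaluations in $\mathcal V_2$ are early, and those in $\mathcal V_1$ are late. A confined chain thus advances by at most two per window. Take $d=2\lceil K/\delta\rceil+1$, which is at most $5K/\delta$ because $K\ge D\ge\delta$. Lemma 6 gives $K\gtrsim\delta\sqrt{\kappa/(S+1)}$.

*Part (c).* The proof of (b) used $S$ only to bound the number of samples that leave their own set. This number is at most $bK$. So either $bK>N/12$, or $K\gtrsim\delta\sqrt{\kappa/(bK+1)}$. These alternatives give the two terms of the minimum. □

## VI. Conclusions

When samples may be copied, topology independence in smooth convex finite-sum optimization does not require large local datasets. After one exchange, every strongly connected network attains the leading term of the complete graph, up to logarithms. The number of samples needed for this is determined up to a subpolynomial factor on graphs with separated sets at distance $\Omega(D)$. The same holds for the total iteration complexity on rings and paths.

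Unlike **GT-SAGA**, the method needs the graph, a common seed, and a bound $R$, and it discloses the samples that it copies. Theorem 2(b) shows that, for black-box methods, this disclosure is unavoidable. We have not shown that $\Gamma$ can be replaced by a polylogarithm when $m\gg D$. The optimal copying time on graphs with wide cuts also remains open.
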